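\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{natbib,amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\SC}{\mathrm{SC}}
\newcommand{\MB}{\mathrm{MB}}
\newcommand{\out}{\mathrm{out}}
\newcommand{\err}{\mathcal{L}}
\renewcommand{\epsilon}{\varepsilon}

\title{Short Proofs for Strategic Classification\\ under Unknown Personalized Manipulation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In strategic classification, agents alter their features to obtain a positive prediction. Shao, Blum and Montasser showed that if each agent has her own unknown set of possible manipulations, then learning a finite class $\cH$ can require $\tilde\Omega(|\cH|/\epsilon)$ samples and $\tilde\Omega(|\cH|)$ mistakes. This holds even when the learner sees both the original and the manipulated features.

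We prove their theorem by a counting argument on distributions with two atoms. The argument removes the logarithmic losses, and it applies whenever agents break ties by a fixed order or, as in the original proof, uniformly at random. A second short argument covers every other tie-breaking rule. For ball manipulations, we also shorten the proofs of their polylogarithmic upper bound and their two information-theoretic lower bounds.
\end{abstract}

\section{Introduction}
People who are judged by a classifier have reason to adapt to it~\citep{hardt}. A job applicant, for example, may rewrite a r\'esum\'e to pass a screening rule. Applicants differ in the changes they can make. The employer sees the change an applicant chose, but not the others she had available.

\citet{sbm} modeled this by giving every agent a private \emph{manipulation set}. They studied \emph{ball manipulations}, where this set is a metric ball of unknown radius, and general \emph{non-ball manipulations}. The result singled out in their abstract, which we call their main theorem, concerns the general case: under the most informative feedback, both the sample complexity and the mistake bound can be nearly linear in the number of hypotheses (their Theorem~9 and Corollary~1).

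Their proof builds manipulation sets from random permutations and perturbs the distributions to keep KL divergences finite. It then computes three families of feedback distributions, estimates the divergences between them, and applies the chain rule and Pinsker's inequality. We replace these steps with one observation: \emph{taking away an option that an agent did not choose does not change her choice.}

\paragraph{Related work}
The model and the hard hypothesis class are due to \citet{sbm}, as is the remark that an accurate output identifies the target. They also run a learner in many environments simultaneously, in the proofs of their Theorems~3 and~5. For the main theorem they instead use the bandit framework of \citet{rajaraman}. We know of no other proof of its PAC bound.

Learning with manipulation graphs has been studied by \citet{aby}, \citet{cohen} and \citet{ayz}. The construction closest to ours is that of \citet[Theorem~6]{hms}. It contains a negative agent who can reach the positive point of every singleton hypothesis except the target, and a positive agent who can reach them all. Ties go to the smallest index, so the learner must guess a hidden index. These are essentially the two agents of our Theorem~\ref{thm:main}, and we claim no novelty for them. Their result is an online bound for a known graph with hidden original features, and they handle improper learners with extra vertices and an adaptive adversary. We show that, when manipulation sets are private, a fixed mixture of the two agents gives the PAC bound with all features revealed.

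We also use several general ideas. Giving the informative examples mass $O(\epsilon)$ is classical~\citep{ehkv}, and so is comparing with a reference environment that has no special index~\citep{auer}. Our treatment of arbitrary tie-breaking is a version of the hide-and-seek problem of \citet{shamir}, and uses his idea that a short message says little about a typical coordinate. Its potential function is the triangular discrimination, a variant of which \citet{yehudayoff} used for communication lower bounds. None of our proofs invokes a result from these papers.

\section{Model}
\paragraph{Strategic classification}
Let $\cX$ be a feature space and $\cH\subseteq\{\pm1\}^{\cX}$ a class of $n\ge2$ hypotheses. An \emph{agent} $z=(x,u,y)$ has features $x$, a manipulation set $u\subseteq\cX$ containing $x$, and a label $y\in\{\pm1\}$. The pair $(x,u)$ belongs to a known set $\cQ$.

Suppose a classifier $f$ is deployed. If $f(x)=-1$ and $f$ is positive somewhere in $u$, the agent moves to such a point. Otherwise she stays at $x$. We write $\Delta$ for her final position. Thus $f$ \emph{accepts} her, meaning $f(\Delta)=+1$, exactly when $f$ is positive somewhere in $u$. The loss $\ell(f,z)$ is $1$ if $f(\Delta)\neq y$ and $0$ otherwise. A \emph{randomized predictor} is a distribution over classifiers. The agent responds to the classifier drawn, and the loss is averaged over the draw.

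In round $t$, the learner sees a context $C(x_t)$ and deploys any $f_t\in\{\pm1\}^{\cX}$. It then sees $y_t$, the prediction $\hat y_t=f_t(\Delta_t)$, and feedback $F(x_t,\Delta_t)$. It never sees $u_t$. Writing $\perp$ for no information, the four settings $(C,F)$, from easiest to hardest, are
\[
(x,\Delta),\qquad(\perp,(x,\Delta)),\qquad(\perp,\Delta),\qquad(\perp,\perp).
\]
Learners may be randomized. We take them to be defined on all histories, extending them arbitrarily if necessary.

\paragraph{Tie-breaking}
For non-ball manipulations, a \emph{tie-breaking rule} selects the destination when several are available. It is a fixed, possibly randomized, function of the agent and the classifier, and the learner may know it. A rule is \emph{ranked} if it selects the first available destination in a linear order of $\cX$, where the order is either fixed or drawn afresh each round independently of everything else. The proof in \citet{sbm} uses uniformly random tie-breaking, which is the ranked rule with a uniformly random order.

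\paragraph{Online learning}
A sequence of agents is \emph{realizable} if some $h^*\in\cH$ has zero loss on all of them. The mistake bound $\MB_{C,F}$ is the least integer $B$ such that some learner makes at most $B$ mistakes in expectation on every realizable sequence. Allowing an expectation only strengthens our lower bounds.

\paragraph{PAC learning}
Here the agents are drawn i.i.d.\ from a distribution $\cD$, and $\err_\cD(f)=\E_{z\sim\cD}\,\ell(f,z)$. We call $\cD$ realizable if $\err_\cD(h^*)=0$ for some $h^*\in\cH$. After $T$ rounds the learner outputs a predictor $f_\out$, which may be randomized and need not belong to $\cH$. It \emph{succeeds} if $\err_\cD(f_\out)\le\epsilon$. The sample complexity $\SC_{C,F}(\epsilon,\delta)$ is the least $T$ for which some learner succeeds with probability at least $1-\delta$ on every realizable $\cD$.

\section{Overview of Results}
Without manipulation, one example can refute half of the hypotheses. With unknown manipulation, a learner can still test the hypotheses one at a time, and the main theorem says that it may be unable to do much better. We ask:
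\begin{center}
\textbf{\textit{Can we see directly that an agent tests at most one hypothesis?}}
\end{center}
\begin{itemize}
\item \textbf{Non-ball manipulations.} For ranked rules we can (Theorem~\ref{thm:main}). The complete proof is Appendix~\ref{app:main}. Theorem~\ref{thm:any} gives the original bound under every tie-breaking rule, including those that the original proof does not treat. Corollary~\ref{cor:all} deduces the mistake bounds.
\item \textbf{Ball manipulations.} A telescoping sum and a supermartingale give the polylogarithmic upper bound (Theorem~\ref{thm:upper}). The count behind Theorem~\ref{thm:main} gives two further lower bounds at once (Theorem~\ref{thm:ball}). Neither result is needed for the main theorem.
\end{itemize}
Table~\ref{tab:res} compares the bounds.

\begin{table}[htb]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{lll}
\toprule
setting & \citet{sbm} & this paper\\
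\midrule
non-ball, ranked ties & $\Omega\big(\frac{n}{\epsilon\log(n/\epsilon)}\big)$, uniform ties (Thm 9) & $\Theta\big(\frac n\epsilon\big)$ (Thm~\ref{thm:main}, Cor~\ref{cor:all})\\
non-ball, any rule & not treated in the proof & $\Omega\big(\frac{n}{\epsilon\log n}\big)$ (Thm~\ref{thm:any})\\
ball, $(\perp,(x,\Delta))$ & $O\big(\frac{\log^2n+\log(1/\delta)}{\epsilon}\log\frac1\delta\big)$ (Thm 6) & $O\big(\frac{\log^2(n/\delta)}{\epsilon}\big)$ (Thm~\ref{thm:upper})\\
ball, $(\perp,\Delta)$, conservative & $\Omega\big(\frac{n}{\epsilon\log(n/\epsilon)}\big)$ (Thm 7) & $\Omega\big(\frac n\epsilon\big)$ (Thm~\ref{thm:ball})\\
ball, $(\perp,\perp)$ & $\Omega\big(\frac{n}{\epsilon\log(n/\epsilon)}\big)$ (Thm 8) & $\Omega\big(\frac n\epsilon\big)$ (Thm~\ref{thm:ball})\\
\bottomrule
\end{tabular}
\caption{Sample complexity with $n=|\cH|$. Our lower bounds hold for every fixed $\delta\in(0,1)$, including the value $7/8$ in the original statements.}
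\label{tab:res}
\end{table}

\section{Non-ball Manipulations}
We keep the instance of \citet{sbm}:
\[
\cX=\{0,1,\dots,n\},\qquad \cQ=\{(0,u): 0\in u\subseteq\cX\},\qquad \cH=\{h_1,\dots,h_n\},
\]
where $h_i$ is positive only at $i$. Throughout this section $\delta\in(0,1)$ and $0<\epsilon\le1/9$, the range that their proof also needs.

\begin{theorem}\label{thm:main}
Under every ranked tie-breaking rule, this instance satisfies
\[
\SC_{x,\Delta}(\epsilon,\delta)\ \ge\ \frac{(1-\delta)n-1}{3\epsilon}.
\]
In particular, $\SC_{x,\Delta}(\epsilon,\frac78)\ge\frac{|\cH|-8}{24\epsilon}$.
\end{theorem}
For target $h_i$, negative agents are rare and can go anywhere except $i$. They behave like unrestricted agents until one of them would have chosen $i$. An unrestricted agent chooses only one point, so she can expose only one target. See Appendix~\ref{app:main} for the proof.

Under a general rule, an agent may use her destination to announce which point she cannot reach. We prevent this by hiding $i$ among many randomly missing points. Her destination carries only $\log_2(n+1)$ bits, so it says little about most of them.

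\begin{theorem}\label{thm:any}
Under every tie-breaking rule, the same instance satisfies
\[
\SC_{x,\Delta}(\epsilon,\delta)\ \ge\ \frac{(1-\delta)n-3}{48\,\epsilon\ln(n+1)}.
\]
\end{theorem}
The proof is in Appendix~\ref{app:any}. The usual online-to-batch conversion, written out in Appendix~\ref{app:cor}, gives the rest of the main theorem.

\begin{corollary}\label{cor:all}
For this instance, in all four settings and under every tie-breaking rule,
\[
\SC_{C,F}(\epsilon,\tfrac78)=\Omega\Big(\frac{|\cH|}{\epsilon\log|\cH|}\Big)
\qquad\text{and}\qquad
\MB_{C,F}=\Omega\Big(\frac{|\cH|}{\log|\cH|}\Big).
\]
Under ranked rules, these quantities are $\Theta(|\cH|/\epsilon)$ and $\Theta(|\cH|)$.
\end{corollary}

\section{Ball Manipulations}
Now $\cX$ carries a known metric $d$, and an agent $(x,r,y)$ can reach the closed ball of radius $r$ around $x$. If she moves, she goes to a nearest positive point. Let $d(x,f)=\min\{d(x,x'):f(x')=+1\}$, with $\min\emptyset=\infty$. As in the original model, the minimum is assumed to be attained. Then $f$ accepts the agent exactly when $d(x,f)\le r$.

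\subsection{Setting $(\perp,(x,\Delta))$}
The union $h\vee h'$ is positive wherever $h$ or $h'$ is, so $d(x,h\vee h')=\min(d(x,h),d(x,h'))$. For nonempty $V\subseteq\cH$, let $g_V$ be the randomized predictor $h\vee h'$ with $h,h'$ independent and uniform in $V$. Put $K=\lceil\log_2n\rceil+2$.

The following is Algorithm~2 of \citet{sbm} with two small changes. The range of $k$ is fixed in advance, and the output is a mixture rather than a sample from it.

\begin{algorithm}[H]
\caption{Elimination by random unions}\label{alg:union}
\begin{algorithmic}[1]
\STATE Set $V_0=\cH$.
\FOR{$t=1,\dots,T$}
\STATE Draw $k$ uniformly from $\{1,2,4,\dots,2^{K-1}\}$.
\STATE Deploy the union $f_t$ of $k$ independent uniform members of $V_{t-1}$, and set $V_t=V_{t-1}$.
\STATE After a false negative, delete from $V_t$ all $h$ with $d(x_t,h)\ge d(x_t,f_t)$.
\STATE After a false positive, delete from $V_t$ all $h$ with $d(x_t,h)\le d(x_t,f_t)$.
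\ENDFOR
\STATE Output the uniform mixture of $g_{V_0},\dots,g_{V_{T-1}}$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
For every ball instance, every realizable $\cD$ and all $\epsilon,\delta\in(0,1)$, Algorithm~\ref{alg:union} succeeds with probability at least $1-\delta$ when $T\ge12K\ln(n/\delta)/\epsilon$. A single classifier $h\vee h'$ with the same guarantee can be found in $O(\log^2(n/\delta)/\epsilon)$ rounds.
\end{theorem}
As in the original analysis, we compare the loss of $g_V$ with the fraction of $V$ that is deleted, using the median distance of the erring hypotheses. That analysis picks a suitable $k$ by cases. We sum over all $k$, and the sum telescopes. The proof is in Appendix~\ref{app:upper}.

\subsection{Settings $(\perp,\Delta)$ and $(\perp,\perp)$}
A learner is \emph{conservative} if it uses only the information from its mistake rounds. Define \emph{censored feedback} to consist of $(y_t,\hat y_t)$ in every round, together with $\Delta_t$ in mistake rounds. Conservative learners in $(\perp,\Delta)$ use no more than this, and neither does any learner in $(\perp,\perp)$. The next result, proved in Appendix~\ref{app:ball}, therefore covers both.

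\begin{theorem}\label{thm:ball}
For every $n$ there is a ball instance with $|\cH|=n$ such that, for all $\epsilon\le1/9$ and $\delta\in(0,1)$, $(\epsilon,\delta)$-PAC learning from censored feedback requires at least $\frac{(1-\delta)n-1}{6\epsilon}$ rounds.
\end{theorem}

\section{Discussion and Open Problems}
The three lower bounds that \citet{sbm} obtained from KL divergences all follow from counting the points that negative agents visit in one reference run. We have not revisited their Theorems~1--5, whose proofs are already elementary.

\paragraph{General tie-breaking}
We do not know whether the factor $\log n$ in Theorem~\ref{thm:any} can be removed.

\paragraph{Uncensored feedback}
In the setting $(\perp,\Delta)$, a rejected agent reveals her original features, which breaks the coupling in Theorem~\ref{thm:ball}. We do not settle the question of \citet{sbm} about unrestricted learners in that setting.

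\appendix
\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
\paragraph{Construction of the distributions}
For $i\in[n]$, let $\cD_i$ give mass $1-3\epsilon$ to $(0,\cX,+1)$ and mass $3\epsilon$ to $(0,\cX\setminus\{i\},-1)$. Then $h_i$ has zero loss under $\cD_i$.

\paragraph{An output succeeds for at most one target}
A classifier other than $h_i$ is either positive nowhere, and rejects the positive agent, or positive at a point other than $i$, and accepts the negative agent. In both cases its loss under $\cD_i$ is at least $3\epsilon$. A randomized predictor with loss at most $\epsilon$ must therefore equal $h_i$ with probability at least $2/3$. This can hold for at most one $i$.

\paragraph{Counting the successful runs}
Draw the learner's coins, the tie-breaking orders, and independent labels $y_1,\dots,y_T$, each negative with probability $3\epsilon$. These draws determine a run of the learner on each $\cD_i$, which we call run $i$. They also determine a \emph{reference run}, whose $t$-th agent is $(0,\cX,y_t)$. Let $S=\{\Delta_t:y_t=-1\}$ in the reference run. Then $\E|S|\le3\epsilon T$.

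If $i\notin S$, run $i$ coincides with the reference run. Indeed, suppose they agree before round $t$, so that they deploy the same $f_t$. A positive agent is the same in both runs. A negative agent lacks only the point $i$ in run $i$. She did not choose that point in the reference run, so under a ranked rule her choice is unchanged.

Thus all runs with $i\notin S$ have the same output, and at most one of them succeeds. In total, at most $1+|S|$ of the $n$ runs succeed. If each succeeds with probability at least $1-\delta$, taking expectations gives
\[
(1-\delta)n\ \le\ 1+3\epsilon T.\tag*{$\square$}
\]

\section{Proof of Theorem~\ref{thm:any}}\label{app:any}
\paragraph{Construction of the distributions}
Under $\cD_0$, the agent is $(0,\cX,+1)$ with probability $1-6\epsilon$. Otherwise she is $(0,u,-1)$, where $u\setminus\{0\}$ is a uniform subset of $[n]$. For $i\in[n]$, define $\cD_i$ in the same way with a uniform subset of $[n]\setminus\{i\}$.

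Under $\cD_i$, the hypothesis $h_i$ has zero loss, and a negative agent can reach each point other than $i$ with probability at least $1/2$. Every other classifier thus has loss at least $\min(1-6\epsilon,3\epsilon)=3\epsilon$. As in Appendix~\ref{app:main}, the events $G_i=\{\err_{\cD_i}(f_\out)\le\epsilon\}$ are disjoint.

\paragraph{Information in one round}
Run the learner on $\cD_0$; all expectations refer to this run. Let $\cF_t$ be generated by its coins and $(y_s,\Delta_s)_{s\le t}$, which determine everything it has seen. Set $\xi_{t,i}=0$ if $y_t=+1$. If $y_t=-1$, set $\xi_{t,i}=1$ when $i\notin u_t$ and $\xi_{t,i}=-1$ when $i\in u_t$. Put
\[
b_{t,i}=\E[\xi_{t,i}\mid\cF_t],\qquad L_{t,i}=\prod_{s\le t}(1+b_{s,i}).
\]
The density of $\cD_i$ with respect to $\cD_0$ at the $t$-th agent is $1+\xi_{t,i}$. Given $\cF_{t-1}$, the likelihood ratio of the observation $(y_t,\Delta_t)$ is therefore $1+b_{t,i}$. Hence the learner succeeds on $\cD_i$ with probability $\E[L_{T,i}\mathbf 1_{G_i}]$. Also $\E[b_{t,i}\mid\cF_{t-1}]=0$.

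For the next display, condition on $\cF_{t-1}$ and on $y_t=-1$. Then $\xi_t$ is uniform on $\{\pm1\}^n$, and $\Delta_t$ takes at most $n+1$ values. A random sign with mean $b$ has entropy at most $\ln2-b^2/2$. Subadditivity of entropy gives
\[
n\ln2-\ln(n+1)\ \le\ H(\xi_t\mid\Delta_t)\ \le\ \sum_iH(\xi_{t,i}\mid\Delta_t)\ \le\ n\ln2-\frac12\sum_i\E\, b_{t,i}^2.
\]
Since $b_{t,i}=0$ when $y_t=+1$, removing the conditioning yields $\sum_i\E\,b_{t,i}^2\le12\epsilon\ln(n+1)$.

\paragraph{Summing over rounds}
For $L\ge0$, let
\[
\phi(L)=\frac{(L-1)^2}{L+1}=L-3+\frac4{L+1}.
\]
Then $\phi(1)=0$ and $\phi(L)\ge\max(0,L-3)$. For $b\ge-1$,
\[
\phi(L(1+b))-\phi(L)-\phi'(L)Lb=\frac{4L^2b^2}{(1+L)^2\,(1+L(1+b))}\le4b^2.
\]
Apply this with $L=L_{t-1,i}$ and $b=b_{t,i}$. The linear term has mean zero, so $\E\,\phi(L_{T,i})\le4\sum_t\E\,b_{t,i}^2$. For an $(\epsilon,\delta)$-PAC learner, the disjointness of the $G_i$ now gives
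\[
(1-\delta)n\ \le\ \sum_i\E[L_{T,i}\mathbf 1_{G_i}]\ \le\ 3+\sum_i\E\,\phi(L_{T,i})\ \le\ 3+48\epsilon T\ln(n+1).\tag*{$\square$}
\]

\section{Proof of Corollary~\ref{cor:all}}\label{app:cor}
The sample lower bounds pass from $(x,\Delta)$ to the three harder settings.

Run an online learner with mistake bound $B$ on $T$ i.i.d.\ agents from a realizable $\cD$, and output $f_\tau$ for a uniform $\tau\in[T]$. Because $x_t$ is always $0$, the classifier $f_t$ is independent of the $t$-th agent. Hence $\E\,\err_\cD(f_\tau)\le B/T$, and Markov's inequality gives
\[
\SC_{C,F}(\epsilon,\delta)\le\frac{\MB_{C,F}}{\epsilon\delta}+1.
\]
With $\epsilon=1/9$ and $\delta=1/2$, the mistake lower bounds follow from Theorems~\ref{thm:main} and~\ref{thm:any}. Conversely, deploying each hypothesis until it errs gives $\MB_{C,F}\le n-1$. The same display then gives $\SC_{C,F}(\epsilon,\frac78)=O(n/\epsilon)$.\qed

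\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
\begin{lemma}\label{lem:delete}
Fix a nonempty $V\subseteq\cH$ and an agent $z=(x,r,y)$. The expected fraction of $V$ deleted in one round of Algorithm~\ref{alg:union} is at least $\ell(g_V,z)/(12K)$.
\end{lemma}
\begin{proof}
Let $W\subseteq V$ consist of the hypotheses that err on $z$, and put $q=|W|/|V|$. We may assume $W\ne\emptyset$, so $q\ge1/n$. Among the values $d(x,h)$ for $h\in W$, choose a median $m$: at least half of $W$ has $d(x,h)\le m$, and at least half has $d(x,h)\ge m$. Let $f$ be the deployed classifier.

Suppose $y=+1$, so that $\ell(g_V,z)=q^2$. With probability at least $q/(2K)$, we have $k=1$, $f\in W$ and $d(x,f)\le m$. A fraction at least $q/2$ is then deleted. The expected fraction is thus at least $q^2/(4K)$.

Suppose $y=-1$, so that $\ell(g_V,z)\le2q$ and $m\le r$. A fraction at least $q/2$ is deleted whenever $m\le d(x,f)\le r$. Put $a=1-q/2$. A uniform $h\in V$ has $d(x,h)\ge m$ with probability at least $a$, and has $d(x,h)>r$ with probability $1-q\le a^2$. Since $2^K\ge4n\ge4/q$,
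\[
\Pr\big(m\le d(x,f)\le r\big)\ \ge\ \frac1K\sum_{j=0}^{K-1}\big(a^{2^j}-a^{2^{j+1}}\big)
=\frac{a-a^{2^K}}K\ \ge\ \frac{1/2-e^{-2}}K\ \ge\ \frac1{3K}.
\]
The expected fraction deleted is thus at least $q/(6K)$.
\end{proof}

\paragraph{Loss of the mixture}
Every deleted hypothesis errs on the current agent, so $h^*$ survives almost surely. Let $\lambda_t=\err_\cD(g_{V_{t-1}})/(12K)$. By Lemma~\ref{lem:delete}, the expectation of $|V_t|$ given the first $t-1$ rounds is at most $(1-\lambda_t)|V_{t-1}|\le e^{-\lambda_t}|V_{t-1}|$. Hence $|V_t|\exp(\sum_{s\le t}\lambda_s)$ is a supermartingale starting at $n$.

As $|V_T|\ge1$, Markov's inequality gives $\sum_t\lambda_t\le\ln(n/\delta)$ with probability at least $1-\delta$. The loss of the output is $\frac{12K}T\sum_t\lambda_t$, which proves the first claim.

\paragraph{Extracting one classifier}
This is the usual validation step. Run the algorithm with parameters $(\epsilon/8,\delta/3)$, and draw $R=\lceil\log_2(3/\delta)\rceil$ classifiers independently from its output. If the mixture has loss at most $\epsilon/8$, each draw has loss at most $\epsilon/4$ with probability at least $1/2$. So some draw does, except with probability $\delta/3$.

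Deploy each draw on $M=\lceil12\ln(3R/\delta)/\epsilon\rceil$ fresh agents, and return one with the fewest mistakes. By the multiplicative Chernoff bounds, a classifier with loss at most $\epsilon/4$ makes at least $M\epsilon/2$ mistakes with probability at most $e^{-M\epsilon/12}$. A classifier with loss above $\epsilon$ makes at most $M\epsilon/2$ mistakes with probability at most $e^{-M\epsilon/8}$. A union bound over the draws costs a further $\delta/3$. The total number of rounds is $O(\log^2(n/\delta)/\epsilon)$.\qed

\section{Proof of Theorem~\ref{thm:ball}}\label{app:ball}
\paragraph{Construction of the instance and distributions}
We use the permutation construction from Theorem~7 of \citet{sbm}, with a different metric. Let $\cX=[n]\cup\cS_n$, where $\cS_n$ is the set of permutations of $[n]$, and let $h_i$ be positive only at $i\in[n]$. Set $d(\sigma,j)=1+\sigma(j)/n$ for $\sigma\in\cS_n$ and $j\in[n]$. Give the remaining pairs of distinct points pairwise different distances in $[1,1+\frac1{2n}]$. All nonzero distances lie in $[1,2]$, so $d$ is a metric. An agent starting in $\cS_n$ never faces a tie.

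Under $\cD_i$, the agent starts at a uniform $\sigma\in\cS_n$. With probability $1-6\epsilon$ she is positive and has radius $2$. Otherwise she is negative and has radius $d(\sigma,i)-\frac1{2n}$, so that her ball is $\cS_n\cup\{j:\sigma(j)<\sigma(i)\}$. This ball misses $i$ and contains each other point with probability at least $1/2$. Thus $h_i$ has zero loss, and every other classifier has loss at least $3\epsilon$. As before, an output succeeds for at most one $i$.

\paragraph{The feedback}
Let $A$ be the positive region of $f_t$. The law of the feedback does not depend on $i$ if $y_t=+1$ or $A=\emptyset$. The same holds if $A$ meets $\cS_n$, because the nearest point of $A$ is then always reachable.

The remaining case is $y_t=-1$ and $\emptyset\ne A\subseteq[n]$. The point $j$ minimizing $\sigma$ on $A\cup\{i\}$ is uniform on that set. If $j\ne i$, the agent moves to $j$ and the learner sees this. If $j=i$, she is correctly rejected and her position is censored; call this outcome $*$. The outcome is therefore uniform on $(A\setminus\{i\})\cup\{*\}$.

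\paragraph{Counting the successful runs}
Define a reference run with the same feedback laws, except that in the remaining case the outcome is uniform on $A\cup\{*\}$. Let $S$ be the set of points of $[n]$ drawn in this way. Then $\E|S|\le6\epsilon T$.

To generate a run on $\cD_i$, copy the reference run, including the learner's coins, until it first draws $i$. Replace that draw by a uniform element of $(A\setminus\{i\})\cup\{*\}$, and continue with fresh agents from $\cD_i$. This produces the correct law. All runs with $i\notin S$ have the same output, so at most $1+|S|$ runs succeed. Hence $(1-\delta)n\le1+6\epsilon T$.\qed

\end{document}
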